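\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\def\qed{\hfill $\blacksquare$\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\def\Q{{\mathcal Q}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\W{{\mathcal W}}
\def\LL{{\mathcal L}}
\def\pf{{\mathrm{pf}}}
\def\cmp{{\mathrm{cmp}}}
\def\RH{R_{\mathrm H}}

\title{Limited-Magnitude Errors and Zero-Error Capacity\\ with Coarse Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deppe and Lebedev found the capacity error function of the $q$-ary wraparound channel of magnitude $r\le q/2-1$ for a sender who sees every received symbol. We ask what can be achieved if the sender sees only a fixed function of the sent and the received symbol. For every finite channel and every such function, we show that the zero-error capacity is either zero or the logarithm of a minimum of weighted Shannon capacities of one graph. This contains Shannon's formulas both with and without feedback. For wraparound channels with $1\le r\le q-2$, learning whether the received symbol is smaller than, equal to, or larger than the sent one is as good as complete feedback, for every error fraction. Learning only whether an error occurred is enough if $q\le 2r+2$ or $q\ge r^2-r$, but it is not enough for infinitely many other pairs, such as $(q,r)=(25,10)$. For all $q\ge 2r+2$ we give an exact criterion in terms of weighted Shannon capacities, which we cannot always evaluate.
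\end{abstract}

\section{Introduction}

In multilevel memories the dominant errors move a stored level by a small amount in one direction \cite{CSBB}. One model for this is the wraparound channel of magnitude $r$, in which an error adds one of $1,\dots,r$ to a symbol modulo $q$. A writer who checks each symbol after storing it has a form of feedback. Such a check may, however, only compare the stored level with the intended one.

Shannon \cite{S56} studied zero-error transmission in two extreme cases. Without feedback, the capacity is given by what is now called the Shannon capacity of a graph. With complete noiseless feedback, it is either zero or given by a linear program. For a bounded fraction $\tau$ of errors and complete feedback, Berlekamp \cite{B68} and Zigangirov \cite{Z76} solved the binary case, and Ahlswede, Deppe, and Lebedev \cite{ADL} studied larger alphabets. Deppe and Lebedev \cite{DL} proved that the Hamming bound is attained on every regular channel graph in which some two inputs have no common output. This includes the wraparound channels with $q\ge 2r+2$.

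In the algorithm of \cite{DL} the sender repeatedly reports the positions and the values of the previous errors. Does the sender really need to know the values? More generally, what is the capacity if, after $x$ is sent and $y$ is received, the sender learns only $\phi(x,y)$ for a fixed function $\phi$? We call this \emph{coarse feedback}, and we prove the following results.
\begin{itemize}
\item For every finite channel and every $\phi$, we express the zero-error capacity through weighted Shannon capacities (Theorem~\ref{T0}). Such quantities cannot be avoided, because constant $\phi$ gives the problem without feedback. If the graph involved is perfect, the formula is a linear program.
\item For the regular channels solved in \cite{DL}, every $\phi$ which reveals the error positions, and every $\tau>0$, we give a necessary and sufficient condition for $\phi$ to be as good as complete feedback (Theorem~\ref{Tcrit}). On all other regular channel graphs, except the complete one, the error positions alone are enough (Theorem~\ref{Tinsep}).
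\item For wraparound channels with $1\le r\le q-2$, the sign of $y-x$ is always enough. For each $r$ the error positions alone are enough for all but finitely many $q$, and exceptions do occur (Theorem~\ref{Twrap}).
\end{itemize}

Earlier work on limited feedback against adversarial errors bounds the number of feedback bits \cite{HKV,GGZ,RJLP,JMZBJ}. There the receiver may compute these bits from everything received so far, by a rule designed together with the code. Here the rule is prescribed and acts on single symbols. Asadi and Devroye \cite{AD} consider noisy feedback for zero-error codes of variable length. In codes for localized errors \cite{ABP} the sender also knows positions but not values, but knows the possible positions in advance. We are not aware of an earlier capacity formula for general $\phi$.

Our algorithm uses several known ideas. Sending in each block the information needed to decode the previous one goes back to Ahlswede \cite{A73}, and is also the method of \cite{OW,DL}. For us this information is a color, as in Witsenhausen's side information problem \cite{W76}. We color type classes by the covering argument of \cite{A79,M93}; chains of such colorings appear in \cite{GKV}. The new difficulty is that good colorings are available only for certain statistics of the feedback, while the channel chooses these statistics after seeing the input. We overcome it with the deterministic forecasting method of Kakade and Foster \cite{KF}; see also \cite{FH}.

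Section~2 contains the definitions and the known bounds. In Section~3 we construct the algorithm and determine the zero-error capacity. Section~4 deals with regular channel graphs and Section~5 with wraparound channels. Section~6 describes what remains open.

\section{Codes with coarse feedback}

Logarithms are binary and rates are in bits; division by $\log q$ gives the normalization of \cite{DL}. We write $H$ for entropy and $h$ for binary entropy. The \emph{type} of a word is the empirical distribution of its letters.

A \emph{channel} $\Delta$ consists of finite alphabets $\X,\Y$ and a nonempty set $\Delta(x)\subseteq\Y$ of possible outputs for each $x\in\X$. It is \emph{separable} if two of these sets are disjoint. A \emph{feedback function} is any function $\phi(x,y)$ defined for $y\in\Delta(x)$. To transmit a message $m\in\{1,\dots,M\}$, the sender uses the symbols
\[
x_i=c_i\big(m,\phi(x_1,y_1),\dots,\phi(x_{i-1},y_{i-1})\big),\qquad i=1,\dots,n.
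\]
The receiver sees only $y^n=(y_1,\dots,y_n)$.

A channel is \emph{$q$-ary} if $\X=\Y=\Q=\{0,\dots,q-1\}$ and $x\in\Delta(x)$ for all $x$. An \emph{error} is then a position with $y_i\ne x_i$, and we put $E(x)=\Delta(x)\setminus\{x\}$.

\begin{Definition}
The zero-error capacity $C_0^\phi$ is the supremum of the rates $R$ such that, for all large $n$, some algorithm with $M\ge 2^{nR}$ messages always allows correct decoding. For a $q$-ary channel, the capacity error function $C^\phi(\tau)$ is defined in the same way, with correct decoding required only if there are at most $t=\lfloor\tau n\rfloor$ errors. In both cases such an algorithm is called successful.
\end{Definition}

We write $C^f$, $C^\cmp$, and $C^\pf$ for the following three feedback functions.
\begin{itemize}
\item \emph{Complete feedback:} $\phi(x,y)=y$.
\item \emph{Comparison feedback:} $\phi(x,y)$ is the sign of the integer $y-x$.
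\item \emph{Pass/fail feedback:} $\phi(x,y)$ says whether $y=x$.
\end{itemize}
Clearly $C^\pf\le C^\cmp\le C^f$. The case $\tau=0$ is trivial, so we always assume $0<\tau\le1$.

A $q$-ary channel is \emph{$(r+1)$-regular}, with $r\ge1$, if each input has $r+1$ possible outputs and each output has $r+1$ possible inputs. Counting output words gives the Hamming bound
\begin{equation}\label{ham}
M\sum_{j\le t}\binom nj r^j\le q^n,
\end{equation}
even with complete feedback. For $0<p\le \frac r{r+1}$ put
\[
\lambda_p=\frac{r(1-p)}p\ge1,\qquad
L_p(\tau)=\log q+(1-\tau)\log(1-p)+\tau\log\frac pr=\log\big(q(1-p)\big)-\tau\log\lambda_p .
\]
The line $L_p$ is the tangent at $\tau=p$ to the curve $\log q-h(\tau)-\tau\log r$. For $\sigma>0$ let
\[
R_\sigma(\tau)=L_{\min\{\tau,\,\sigma,\,r/(r+1)\}}(\tau),\qquad \RH(\tau)=R_1(\tau).
\]
Then (\ref{ham}) gives $C^f\le\RH$, and by \cite{DL} equality holds if the channel is separable. The function $R_\sigma$ follows $\RH$ up to $\sigma$ and then continues along the tangent. Since $L_p(\tau)$ increases strictly in $p\le\tau$,
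\begin{equation}\label{strict}
R_\sigma(\tau)<\RH(\tau)\quad\text{if and only if}\quad \sigma<\min\Big\{\tau,\frac r{r+1}\Big\}.
\end{equation}

We now describe what the sender knows about a received symbol.

\begin{Definition}
A cell is a pair $v=(x,z)$ for which $B_v=\{y\in\Delta(x):\phi(x,y)=z\}$ is nonempty. Let $V$ be the set of cells and $V_x$ the set of cells with input $x$. In the cell graph $G$, two different cells $u,v$ are adjacent if $B_u\cap B_v\ne\emptyset$. The box of a word $v^n\in V^n$ is $B_{v_1}\times\dots\times B_{v_n}$. A packing is a set $I\subseteq V^n$ of words with pairwise disjoint boxes.
\end{Definition}

Thus packings are the independent sets in the strong powers of $G$. For $w:V\to[0,\infty)$ and $I\subseteq V^n$ let $w(I)=\sum_{v^n\in I}\prod_i w(v_i)$, and let $\alpha_n(w)$ be the maximum of $w(I)$ over packings. A product of packings is a packing, so
\[
\Theta(G,w)=\sup_n\alpha_n(w)^{1/n}=\lim_{n\to\infty}\alpha_n(w)^{1/n}.
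\]
This is the \emph{weighted Shannon capacity} (see, for example, \cite{AFLS}). For $w\equiv1$ it is the usual Shannon capacity $\Theta(G)$.

We say that $\phi$ \emph{reveals errors} if the channel is $q$-ary and each $V_x$ contains a cell with $B_v=\{x\}$. These are the \emph{correct cells}, and we put $e(v)=0$ for them. The others are the \emph{error cells}, with $e(v)=1$. If $\phi$ does not reveal errors, we consider only $C_0^\phi$ and put $e\equiv0$. In either case, the number of errors of a cell word $v^n$ means $\sum_i e(v_i)$.

Let $\W$ be the set of functions $W:V\to[0,1]$ whose restriction to each $V_x$ is a probability distribution. For $\lambda\ge1$ let $W\lambda^e$ be the weight $v\mapsto W(v)\lambda^{e(v)}$, and define
\[
\kappa(\lambda)=\min_{W\in\W}\Theta(G,W\lambda^e).
\]
The minimum exists because $\W$ is compact and $\Theta$ is a supremum of continuous functions. Each $V_x$ is a packing, so $\kappa(\lambda)\ge1$.

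\section{An algorithm for arbitrary channel graphs}

Every transmission produces a word of cells. Let $\LL_m\subseteq V^n$ be the set of cell words that can occur for the message $m$. If the number of errors is limited to $t$, we assume that $\phi$ reveals errors and include only the words with at most $t$ errors.

\begin{Lemma}\label{Lpack}
For a successful algorithm the sets $\LL_m$ are disjoint, and their union is a packing.
\end{Lemma}
{\bf Proof:} The inputs depend on the outputs only through the cells. Hence every point in the box of a word of $\LL_m$ is a possible output for $m$, and boxes of different messages are disjoint. Two different words of the same $\LL_m$ have the same input in the first position where they differ. Their cells in this position have disjoint output sets.\qed

For a distribution $P$ on $V$, let $\bar P(x)=P(V_x)$ be its input distribution. The next lemma gives a continuous family of distributions $P_W$, which the sender will use as forecasts of the type of the cell word. Part (a) says that each of them has a good packing. Part (b) will let the sender make the forecasts correct on average.

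\begin{Lemma}\label{Lfore}
Let $\rho'<\log\kappa(\lambda)$. There are finitely many packings $I_j\subseteq V^{d_j}$, each consisting of words of a single type $P_j$, and continuous functions $\beta_j:\W\to[0,1]$ with sum $1$, such that
\[
P_W=\sum_j\beta_j(W)P_j\qquad\text{and}\qquad a_W=\sum_j\beta_j(W)\frac{\log|I_j|}{d_j}
\]
have the following properties.
\begin{itemize}
\item[(a)] For all $W\in\W$ we have $H(\bar P_W)-H(P_W)+a_W+\langle e,P_W\rangle\log\lambda\ge\rho'$.
\item[(b)] For every continuous $g:\W\to\mathbb R^V$ there is a $W\in\W$ such that, for all distributions $P$ on $V$,
\[
\langle g(W),P-P_W\rangle\le\|g(W)\|_\infty\,\|\bar P-\bar P_W\|_1 .
\]
\end{itemize}
\end{Lemma}
{\bf Proof:} The number of types grows polynomially with the length. Therefore, for each $W$ there are a length $d$ and a packing $I\subseteq V^d$ of a single type with $(W\lambda^e)(I)>2^{d\rho'}$. This inequality remains true near $W$, so finitely many packings $I_j$ suffice for all of $\W$. Let $\beta_j(W)$ be proportional to
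\[
\max\{0,\ (W\lambda^e)(I_j)-2^{d_j\rho'}\}.
\]
If $\beta_j(W)>0$, then $P_j$ vanishes wherever $W$ does, and
\[
\frac{\log|I_j|}{d_j}+\sum_vP_j(v)\log W(v)+\langle e,P_j\rangle\log\lambda>\rho' .
\]
We average these inequalities with the weights $\beta_j(W)$. Nonnegativity of relative entropy on each $V_x$ gives $\sum_vP_W(v)\log W(v)\le H(\bar P_W)-H(P_W)$, and (a) follows.

For (b), let $\Pi$ be the Euclidean projection onto the compact convex set $\W$. By Brouwer's theorem there is a $W$ with $W=\Pi(W+g(W))$. Then $\langle g(W),W'-W\rangle\le0$ for all $W'\in\W$. Hence, on each $V_x$, $W$ is supported on the cells where $g(W)$ takes its largest value $g_x$. The same holds for $P_W$, since it vanishes wherever $W$ does. Thus $\langle g(W),P_W\rangle=\sum_x\bar P_W(x)g_x$, whereas $\langle g(W),P\rangle\le\sum_x\bar P(x)g_x$.\qed

The next lemma is the main step. It describes one block of the transmission.

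\begin{Lemma}\label{Lblock}
Let $\rho<\log\kappa(\lambda)$. There are a length $N$ and an algorithm which reads bits from the front of an infinite binary sequence, sends $N$ symbols using the feedback $\phi$, and then computes a key $K$ from a fixed finite prefix-free set of binary words. For every behavior of the channel the following holds.
\begin{itemize}
\item[(a)] The key and the $N$ received symbols determine the word of bits that was read.
\item[(b)] If $b$ bits were read and the cell word has $t'$ errors, then $b-|K|\ge N\rho-t'\log\lambda$.
\end{itemize}
\end{Lemma}
{\bf Proof:} Apply Lemma~\ref{Lfore} with some $\rho'\in(\rho,\log\kappa(\lambda))$, and fix a small $\delta>0$. Since $P_W$ is continuous in $W$, there are finitely many points $U_i\in\W$ and continuous functions $\psi_i:\W\to[0,1]$ with sum $1$ such that
\begin{equation}\label{close}
\psi_i(W)>0\quad\Longrightarrow\quad\|P_W-P_{U_i}\|_1\le\delta .
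\end{equation}
The block consists of $\ell$ rounds of $\ell$ symbols, so $N=\ell^2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$ with $\delta$ fixed, and are uniform over all runs. All choices below are made by rules agreed in advance.

\medskip\noindent\emph{Transmission.} In round $k$ the sender chooses a point $W_k\in\W$, as explained below, and a type $\pi_k$ of words in $\X^\ell$ with $\|\pi_k-\bar P_{W_k}\|_1\le|\X|/\ell$. If there are $A$ words of this type, the sender reads $\lfloor\log A\rfloor$ bits and sends the word with that index. The feedback reveals the cell word of the round. Let $\hat P_k$ be its type, and put
\[
\xi_k=\hat P_k-P_{W_k},\qquad D_i^k=\sum_{k'\le k}\psi_i(W_{k'})\,\xi_{k'},\qquad D_i^0=0 .
\]
The point $W_k$ is the one given by Lemma~\ref{Lfore}(b) for $g(W)=\sum_i\psi_i(W)D_i^{k-1}$. We have $\|g\|_\infty\le\ell$, and the input distribution of $\hat P_k$ is $\pi_k$. So $\langle g(W_k),\xi_k\rangle\le|\X|$, whatever the channel does. Also $\|\xi_k\|_2^2\le2$. Therefore
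\[
\sum_i\|D_i^k\|_2^2-\sum_i\|D_i^{k-1}\|_2^2
=2\langle g(W_k),\xi_k\rangle+\|\xi_k\|_2^2\sum_i\psi_i(W_k)^2\le2|\X|+2,
\]
and $\sum_i\|D_i^\ell\|_2^2=O(\ell)$.

\medskip\noindent\emph{Grouping the rounds.} Suppose that, after the block, each round $k$ is put independently into group $i$ with probability $\psi_i(W_k)$. Then
\[
\mathbb E\sum_i\Big\|\sum_{k\text{ in group }i}\xi_k\Big\|_2^2\le\sum_i\|D_i^\ell\|_2^2+2\ell=O(\ell).
\]
The sender picks a grouping of positive probability for which the sum is at most its mean. Let $\mathbf v_i$ be the concatenation of the cell words in group $i$, and let $n_i$ be its length. Empty groups are ignored. By (\ref{close}), the vector of letter counts of $\mathbf v_i$ satisfies
\begin{equation}\label{counts}
\|\mathrm{counts}(\mathbf v_i)-n_iP_{U_i}\|_1\le\delta n_i+O(\ell^{3/2}).
\end{equation}

\medskip\noindent\emph{The key.} Form a product with $\lfloor n_i\beta_j(U_i)/d_j\rfloor$ factors $I_j$ for each $j$, and pad its words with a fixed cell to length $n_i$. This gives a packing $J_i\subseteq V^{n_i}$ of a single type, whose letter counts are within $O(1)$ of $n_iP_{U_i}$. Let $T_i$ be the set of all words of this type. Then
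\[
\log|J_i|\ge n_ia_{U_i}-O(1),\qquad \log|T_i|\le n_iH(P_{U_i})+o(N).
\]
A uniformly random permutation of the coordinates turns $J_i$ into a packing which contains a given word of $T_i$ with probability $|J_i|/|T_i|$. By the union bound, $T_i$ can be covered by $O(N)\,|T_i|/|J_i|$ such packings. We fix one such cover for every $i$ and $n_i$.

By (\ref{counts}), for large $\ell$ the words $\mathbf v_i$ can be turned into words $\mathbf v_i'\in T_i$ by changing at most $2\delta N$ letters in total. The key has three fields:
\begin{enumerate}
\item the grouping, in $O(\ell)$ bits;
\item the changed positions with their old and new letters, in $\lceil N(h(2\delta)+4\delta\log|V|)\rceil$ bits;
\item for each $i$, the index of a packing in the cover of $T_i$ which contains $\mathbf v_i'$.
\end{enumerate}
The first two fields have fixed lengths, and the first field determines the length of the third. So the keys form a finite prefix-free set.

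\medskip\noindent\emph{Decoding.} The symbols received in group $i$ form a point in the box of $\mathbf v_i$. In each changed position the receiver replaces the received symbol by any output belonging to the new cell. The result is a point in the box of $\mathbf v_i'$. Only one word of the packing named in the key has this point in its box. Hence the receiver finds $\mathbf v_i'$, then $\mathbf v_i$, and then all inputs. The input word of a round determines its type and its index, and thus the bits read. This proves (a).

\medskip\noindent\emph{Counting bits.} By (\ref{close}), (\ref{counts}), and the uniform continuity of entropy, there is a function $\eta(\delta)$, tending to $0$ with $\delta$, such that
\begin{align*}
b&\ge\sum_in_iH(\bar P_{U_i})-\eta(\delta)N-o(N),\\
|K|&\le\sum_in_i\big(H(P_{U_i})-a_{U_i}\big)+\eta(\delta)N+o(N),\\
t'&\ge\sum_in_i\langle e,P_{U_i}\rangle-\delta N-o(N).
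\end{align*}
Lemma~\ref{Lfore}(a) now gives $b-|K|+t'\log\lambda\ge N(\rho'-2\eta(\delta)-\delta\log\lambda)-o(N)$. We obtain (b) by taking first $\delta$ small and then $\ell$ large.\qed

We now iterate, sending each key as part of the following blocks.

\begin{Lemma}\label{Liter}
Let $\rho<\log\kappa(\lambda)$. There are constants $N,b_0$ and, for every $k\ge1$, an algorithm for $k$-bit messages which sends blocks of $N$ symbols and may stop after any block, with the following properties.
\begin{itemize}
\item[(a)] If it stops after block $j$, then the sender knows a word $S$ of $b_0$ bits such that $j$, $S$, and the first $jN$ received symbols determine the message.
\item[(b)] If it continues after $j\ge0$ blocks containing $t'$ errors in total, then $jN\rho-t'\log\lambda<k$.
\end{itemize}
\end{Lemma}
{\bf Proof:} Take $N$ from Lemma~\ref{Lblock}, and let $b_0$ be the largest length of a key. Let $S_0$ be the message followed by infinitely many zeros. In block $j$ the sender applies Lemma~\ref{Lblock} to $S_{j-1}$, and obtains $S_j$ by replacing the bits read with the key. Let $s_j$ be the position of the last $1$ in $S_j$, or $0$ if there is none. The sender stops after the first block with $s_j\le b_0$, and $S$ consists of the first $b_0$ bits of $S_j$.

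From $S_j$ the receiver can split off the key, because the keys are prefix-free. The outputs of block $j$ then give $S_{j-1}$. Repeating this step proves (a).

If $s_j>b_0$ and $j\ge1$, then the last $1$ of $S_j$ is not in the key. So $s_{j-1}-s_j$ is the number of bits read in block $j$ minus the length of its key. Summing Lemma~\ref{Lblock}(b) over the blocks gives $jN\rho-t'\log\lambda\le s_0-s_j<k$. For $j=0$, (b) is trivial.\qed

\begin{Proposition}\label{Plow}
If the channel is separable, then $C_0^\phi\ge\log\kappa(1)$. If in addition $\phi$ reveals errors, then $C^\phi(\tau)\ge\log\kappa(\lambda)-\tau\log\lambda$ for all $\lambda\ge1$.
\end{Proposition}
{\bf Proof:} Let $\rho<\log\kappa(\lambda)$; we may assume $\rho-\tau\log\lambda>0$. Reserve the last $b_0+\lceil\log n\rceil$ positions, and let $j^*$ be the number of blocks that fit before them. Use Lemma~\ref{Liter} with $k=\lfloor j^*N\rho-t\log\lambda\rfloor$. By (b), the sender stops after some block $j\le j^*$. The sender fills the unused positions arbitrarily and transmits $(j,S)$ in the reserved ones, using two inputs without a common output. The rate tends to $\rho-\tau\log\lambda$. For $\lambda=1$ the number of errors plays no role.\qed

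These lemmas give the zero-error capacity.

\begin{Theorem}\label{T0}
For every finite channel and every feedback function $\phi$,
\[
C_0^\phi=\begin{cases}\displaystyle\min_{W\in\W}\log\Theta(G,W)&\text{if the channel is separable,}\\[1ex] 0&\text{otherwise.}\end{cases}
\]
\end{Theorem}
{\bf Proof:} If the channel is not separable, then for any two messages it can choose in each position an output that is possible for both. So $M=1$.

For the upper bound in the separable case, fix $W\in\W$ and a successful algorithm. Send $m$, and draw the cell in position $i$ from $V_{x_i}$ with the probabilities $W$. A word $v^n\in\LL_m$ then has probability $\prod_iW(v_i)$, so $W(\LL_m)=1$. By Lemma~\ref{Lpack},
\[
M=W\Big(\bigcup_m\LL_m\Big)\le\Theta(G,W)^n .
\]
The matching algorithm is given by Proposition~\ref{Plow}.\qed

For constant $\phi$, the only element of $\W$ is $W\equiv1$ and $G$ is the confusability graph. So we recover the capacity without feedback. Shannon's formula for complete feedback is contained in the following corollary, since there $G$ is a disjoint union of cliques, one for each output.

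\begin{Corollary}
If the channel is separable and $G$ is perfect, then $2^{C_0^\phi}$ is the maximum of $\sum_xp_x$ over all $p\in[0,\infty)^\X$ which satisfy $\sum_{(x,z)\in A}p_x\le1$ for every clique $A$ of $G$.
\end{Corollary}
{\bf Proof:} Let $\mathcal P$ be the set of nonnegative vectors on $V$ with sum at most $1$ on every clique. For perfect $G$ this is the convex hull of the indicator vectors of the independent sets \cite{C75}. Thus $\alpha_1(w)=\max_{p\in\mathcal P}\langle w,p\rangle$. By linear programming duality, this is the least total weight of a fractional cover of $w$ by cliques. Products of such covers show that $\alpha_n(w)\le\alpha_1(w)^n$, so $\Theta(G,w)=\alpha_1(w)$. The minimax theorem gives $\kappa(1)=\max_{p\in\mathcal P}\sum_x\min_{v\in V_x}p(v)$, and here we may take $p$ constant on each $V_x$.\qed

\begin{Example}\rm
Let $q=15$ and $\Delta(x)=x+\{0,1,3,4\}$ modulo $15$. Without feedback the zero-error capacity is $\log3$: the inputs $0,5,10$ cannot be confused, while any five consecutive inputs are pairwise confusable. With complete feedback it is $\log\frac{15}4$.

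Now let $\phi(x,y)=y\bmod3$. Each set $\{u,u+3\}$ is the output set of two cells. The intersection graph of these $15$ sets consists of three disjoint pentagons, so $\Theta(G)=3\sqrt5$ by Lov\'asz's theorem \cite{L79}. The graph $G$ is vertex-transitive, and every $W\in\W$ has mean $\frac12$. Applying independent random automorphisms to the coordinates of a packing shows that $\Theta(G,W)\ge\frac12\Theta(G)$. Equality holds for $W\equiv\frac12$. Hence
\[
\log3\ <\ C_0^\phi=\log\frac{3\sqrt5}2\ <\ \log\frac{15}4 .
\]
\end{Example}

\section{Regular channel graphs}

In this section the channel is $(r+1)$-regular and $\phi$ reveals errors. The \emph{error graph} $F$ has vertex set $\Q$, and different $x,x'$ are adjacent if $E(x)\cap E(x')\ne\emptyset$. Let $\chi_f(F)$ be its fractional chromatic number. Thus, for each $\theta\in[0,1/\chi_f(F)]$, there is a random independent set of $F$ which contains every vertex with probability $\theta$.

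We need a lower and an upper estimate for weighted Shannon capacities.

\begin{Lemma}\label{Ltile}
Let $0<p\le\frac r{r+1}$. Suppose that some random independent set of $G$ contains each correct cell with probability $1-p$ and each error cell with probability $p/r$. Then $\kappa(\lambda_p)\ge q(1-p)$. For pass/fail feedback such a set exists if $p\le r/\chi_f(F)$.
\end{Lemma}
{\bf Proof:} We have $\lambda_p\,p/r=1-p$. So for every $W\in\W$ the expected $W\lambda_p^e$-weight of the set is $(1-p)\sum_vW(v)=q(1-p)$.

For pass/fail feedback, take a random independent set $A$ of $F$ containing each vertex with probability $p/r$. Choose the error cells of all $x\in A$, and the correct cells of all symbols outside $\bigcup_{x\in A}E(x)$. These cells are independent in $G$. Each symbol lies in $r$ of the sets $E(x)$, and at most one of them is chosen. So its correct cell is chosen with probability $1-p$.\qed

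The next proof is a weighted form of the argument by which bounds on joint probabilities give Chernoff bounds \cite{PS,IK}.

\begin{Lemma}\label{Lslice}
Let $\nu(v)=|B_v|/q$. For all $w:V\to[0,\infty)$ and $\mu\ge0$ we have $\Theta(G,\nu+\mu w)\le1+\mu\,\Theta(G,w)$.
\end{Lemma}
{\bf Proof:} Let $I\subseteq V^n$ be a packing and $S\subseteq\{1,\dots,n\}$. Choose $y_i\in\Q$ independently and uniformly for $i\notin S$, and keep the words of $I$ with $y_i\in B_{v_i}$ for all $i\notin S$. Their restrictions to $S$ have pairwise disjoint boxes. Taking expectations gives
\[
\sum_{v^n\in I}\ \prod_{i\notin S}\nu(v_i)\prod_{i\in S}w(v_i)\le\Theta(G,w)^{|S|}.
\]
Multiply by $\mu^{|S|}$ and sum over $S$.\qed

We can now say exactly when coarse feedback attains the capacity found in \cite{DL}.

\begin{Theorem}\label{Tcrit}
Let the channel be $(r+1)$-regular and separable, let $\phi$ reveal errors, and let $p=\min\{\tau,\frac r{r+1}\}$. Then $C^\phi(\tau)=\RH(\tau)$ if and only if $\kappa(\lambda_p)\ge q(1-p)$.
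\end{Theorem}
{\bf Proof:} Suppose first that $\Theta(G,W\lambda_p^e)=\gamma\,q(1-p)$ for some $W\in\W$ and $\gamma<1$. Since $C^\phi(\tau)\le C^\phi(p)$ and $\RH(\tau)=\RH(p)$, we may assume $\tau=p$. Put
\[
W_0(v)=(1-p)\lambda_p^{-e(v)}|B_v|,\qquad Z(v)=\frac{W(v)}{W_0(v)},\qquad Z_*=\max_vZ(v).
\]
Then $W_0\in\W$. It describes the channel which makes each of the $r$ possible errors with probability $p/r$. Moreover, $\nu=W_0\lambda_p^e/(q(1-p))$, so $\Theta(G,\nu Z)=\gamma$. For a successful algorithm, Lemmas~\ref{Lpack} and~\ref{Lslice} give
\begin{equation}\label{crit}
\sum_m\sum_{v^n\in\LL_m}\ \prod_{i=1}^n\frac{W_0(v_i)\,\lambda_p^{e(v_i)}\,(1+\mu Z(v_i))}{q(1-p)}\le(1+\mu\gamma)^n\le\exp(n\mu\gamma).
\end{equation}
Send a fixed message $m$ and draw the cells according to $W_0$. The number of errors is binomial with parameters $n$ and $p$, so it lies in $[t-n^{2/3},t]$ with probability tending to $\frac12$. Given the past, $Z(v_i)$ has mean $1$ and is at most $Z_*$. By Chebyshev's inequality, $\sum_iZ(v_i)\ge n-n^{2/3}$ with probability tending to $1$, uniformly in the algorithm and the message. For large $n$, both events hold with probability at least $\frac13$, and then $v^n\in\LL_m$. Using $1+u\ge\exp(u-u^2)$ for $u\ge0$, we get from (\ref{crit})
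\[
\frac M3\cdot\frac{\lambda_p^{pn}}{(q(1-p))^n}\,\exp\big(n\mu-n\mu^2Z_*^2-o(n)\big)\le\exp(n\mu\gamma).
\]
Hence
\[
C^\phi(p)\le L_p(p)-\frac{\mu(1-\gamma)-\mu^2Z_*^2}{\ln2},
\]
which is smaller than $\RH(p)$ for small $\mu>0$.

Conversely, if $\kappa(\lambda_p)\ge q(1-p)$, then Proposition~\ref{Plow} gives $C^\phi(\tau)\ge L_p(\tau)=\RH(\tau)$.\qed

For pass/fail feedback we get bounds which involve only the error graph.

\begin{Theorem}\label{Tpf}
For every separable $(r+1)$-regular channel,
\[
R_{r/\chi_f(F)}(\tau)\ \le\ C^\pf(\tau)\ \le\ R_{r\Theta(F)/q}(\tau).
\]
\end{Theorem}
{\bf Proof:} We start with the upper bound. Let $\sigma=r\Theta(F)/q$. By (\ref{strict}) we may assume $\sigma<\min\{\tau,\frac r{r+1}\}$. Let $w$ be $r/q$ on the error cells and $0$ on the correct cells. The error cells induce $F$, so $\Theta(G,w)=\sigma$. Each $\LL_m$ has $\binom nt$ words with exactly $t$ errors. Lemmas~\ref{Lpack} and~\ref{Lslice} give
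\[
M\binom nt\frac{r^t(1+\mu)^t}{q^n}\le(1+\mu\sigma)^n,
\]
and therefore
\[
C^\pf(\tau)\le\log q-h(\tau)-\tau\log r+\log(1+\mu\sigma)-\tau\log(1+\mu).
\]
Take $1+\mu=\frac{\tau(1-\sigma)}{\sigma(1-\tau)}$, or let $\mu\to\infty$ if $\tau=1$. The right side becomes $L_\sigma(\tau)=R_\sigma(\tau)$.

The lower bound follows from Lemma~\ref{Ltile} and Proposition~\ref{Plow}, with $p=\min\{\tau,r/\chi_f(F),\frac r{r+1}\}$.\qed

\begin{Example}\rm
The degrees in $F$ are at most $r(r-1)$, so $\chi_f(F)\le r^2-r+1$. For $r\le2$ this is at most $r+1$, and $C^\pf=\RH$ on every separable $(r+1)$-regular channel. This fails for each $r\ge3$. Take $k\ge2$ disjoint copies of the wraparound channel of magnitude $r$ on $q_0$ symbols, where $r+2\le q_0<2r$. Then $F$ consists of $k$ disjoint cliques of size $q_0$, the two bounds agree, and $C^\pf=R_{r/q_0}$. This is smaller than $\RH$ for all $\tau>r/q_0$.
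\end{Example}

If the channel is not separable, the method of \cite{DL} does not apply (see also \cite{DLM}), and we need another way to deliver the last key. It turns out that the error values are then never needed.

\begin{Theorem}\label{Tinsep}
Let the channel be $(r+1)$-regular and not separable, with $r\le q-2$. Then
\[
C^\pf(\tau)=C^f(\tau)=R_{r/q}(\tau)=
\begin{cases}
\log q-h(\tau)-\tau\log r&\text{if }\tau\le r/q,\\
(1-\tau)\log(q-r)&\text{if }\tau>r/q.
\end{cases}
\]
\end{Theorem}
{\bf Proof:} For $\tau\le r/q$ the upper bound is (\ref{ham}). For $\tau>r/q$ we use Berlekamp's translation argument \cite{B68}. Suppose that two messages are consistent with the first $n-1$ outputs, each with at most $t-1$ errors. Their next inputs have a common output, so they can be confused. Hence an algorithm with complete feedback which is successful for $(n,t)$ gives one for $(n-1,t-1)$. We repeat this until the length is $n'=\lfloor(n-t)q/(q-r)\rfloor$. The number of errors is then $rn'/q+O(1)$, and (\ref{ham}) gives $\log M\le(n-t)\log(q-r)+o(n)$.

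Now we give an algorithm with pass/fail feedback. Let $p=\min\{\tau,r/q\}$ and $\lambda=\lambda_p$. Since $\chi_f(F)\le q$, Lemma~\ref{Ltile} gives $\kappa(\lambda)\ge q(1-p)$. Let $\rho<\log(q(1-p))$. It is enough to achieve the rate $\rho-\tau\log\lambda$, which we may assume to be positive. Because $p\le r/q$, we have $0<\rho<\log\lambda$. Choose $s=O(\log n)$ with $(q-r)^{s-1}\ge n2^{b_0}$, and run the algorithm of Lemma~\ref{Liter} with
\[
k=\lfloor(n-s-N)\rho-t\log\lambda\rfloor .
\]
Suppose that it continues after some blocks containing $t'\le t$ errors and $a$ correct symbols. By Lemma~\ref{Liter}(b),
\[
a\rho-t'(\log\lambda-\rho)<k\le(n-t-s-N)\rho-t(\log\lambda-\rho).
\]
Hence $a<n-t-s-N$. So the next block fits into the $n$ positions, and after it fewer than $n-t-s$ symbols have been correct. It follows that the sender stops, and that at least $s$ of the remaining positions are free of errors.

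In the remaining positions the sender transmits $(j,S)$. Fix a symbol $u_s\notin\Delta(0)$; it exists because $r\le q-2$, and it is nonzero. Choosing letters from right to left, we find $(q-r)^{s-1}$ words $u_1,\dots,u_s$ with $u_i\notin E(u_{i+1})$ for $i<s$. Encode $(j,S)$ as one of these words, and put $u_i=0$ for $i>s$. Then $u_i\notin E(u_{i+1})$ for all $i$. The sender repeats $u_1$ until it is received correctly, then does the same with $u_2$, and so on until position $n$.

The receiver decodes from right to left. The symbol that would have been sent next is $x_{n+1}=0$. Suppose that $x_{i+1}$ is known and that position $i$ belongs to this final part. If an error occurred there, then $x_i=x_{i+1}$ and $y_i\in E(x_{i+1})$. Otherwise $x_i=y_i\notin E(x_{i+1})$. So the receiver recognizes the case and finds $x_i$. The correctly received symbols found in this way are some zeros, followed by $u_s\ne0$ and then $u_{s-1},\dots,u_1$. At $u_1$ the receiver stops, recovers $(j,S)$, and applies Lemma~\ref{Liter}(a).\qed

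\section{Wraparound channels}

Let $\Delta(x)=\{x,x+1,\dots,x+r\}$ modulo $q$. This channel is $(r+1)$-regular, and it is separable exactly if $q\ge2r+2$.

\begin{Theorem}\label{Twrap}
For the wraparound channel with $1\le r\le q-2$ the following holds.
\begin{itemize}
\item[(a)] $C^\cmp(\tau)=C^f(\tau)$ for all $\tau$.
\item[(b)] $C^\pf(\tau)=C^f(\tau)$ for $\tau\le\frac rq\lfloor\frac qr\rfloor$. Equality holds for all $\tau$ if $q\le2r+1$ or $(q\bmod r)\le\lfloor q/r\rfloor$. In particular, it holds for all $\tau$ if $q\le2r+2$ or $q\ge r^2-r$.
\item[(c)] Let $r$ be even and $q=kr/2$, where $k$ is odd and $5\le k\le\frac\pi2\sqrt{r+1}$. Then $C^\pf(\tau)<C^f(\tau)$ for all $\tau>1-\tan^2\frac\pi{2k}$.
\end{itemize}
\end{Theorem}
{\bf Proof:} For $q\le2r+1$, both (a) and (b) follow from Theorem~\ref{Tinsep}. The assumptions of (c) imply $r\ge10$ and $q\ge5r/2$. So we may assume from now on that $q\ge2r+2$.

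(a) For the integers $x$ with $-r\le x\le q-2$, consider the intervals
\[
\{x+1,\dots,x+r\}\cap\Q,
\]
without reduction modulo $q$. For $x\ge0$ this is the set of outputs of $x$ which are larger than $x$. For $x<0$ it is the set of outputs of $x+q$ which are smaller than $x+q$. So these integers index the error cells of comparison feedback. The intervals whose indices lie in one residue class modulo $r$ are disjoint.

With probability $p$, take the error cells of a uniformly random residue class. With probability $1-p$, take all correct cells. This random set satisfies the assumption of Lemma~\ref{Ltile} for every $p\le\frac r{r+1}$. Theorem~\ref{Tcrit} gives $C^\cmp=\RH$, and hence $C^\cmp=C^f$.

(b) Let $a=\lfloor q/r\rfloor$. The set $\{0,r,\dots,(a-1)r\}$ is independent in $F$, and a random cyclic shift of it contains each symbol with probability $a/q$. Thus $r/\chi_f(F)\ge ra/q$, and Theorem~\ref{Tpf} gives $C^\pf\ge R_{ra/q}$. By (\ref{strict}) this equals $\RH$ for $\tau\le ra/q$. It equals $\RH$ for all $\tau$ if $ra/q\ge\frac r{r+1}$, which is equivalent to $q-ar\le a$. This holds for $q=2r+2$. It also holds for $q\ge r^2-r$, since then $a\ge r-1$.

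(c) Two different symbols are nonadjacent in $F$ exactly if their cyclic distance is at least $r$. The map $x\mapsto\lfloor2x/r\rfloor$ sends such a pair to two different nonadjacent vertices of the cycle $C_k$. Hence $\Theta(F)\le\Theta(C_k)$. Lov\'asz \cite{L79} proved that for odd $k$
\[
\Theta(C_k)\le\frac{k\cos(\pi/k)}{1+\cos(\pi/k)}=\frac k2\Big(1-\tan^2\frac\pi{2k}\Big).
\]
Therefore
\[
\frac{r\,\Theta(F)}q\le1-\tan^2\frac\pi{2k}<1-\frac{\pi^2}{4k^2}\le\frac r{r+1}.
\]
The claim follows from Theorem~\ref{Tpf} and (\ref{strict}), because $C^f=\RH$.\qed

\begin{Example}\rm
Let $q=25$ and $r=10$, so that $k=5$. Pass/fail feedback attains the capacity with complete feedback for $\tau\le\frac45$, and it does not for $\tau>2/\sqrt5$. At $\tau=1$ it gives at most $\log\sqrt5$, whereas comparison feedback gives $\log\frac{25}{11}$.
\end{Example}

\section{Conclusions}

Theorem~\ref{T0} places Shannon's two zero-error problems at the ends of one family with a common capacity formula. For wraparound channels with $1\le r\le q-2$, a feedback alphabet of size three attains the whole capacity error function, however large $q$ and $r$ are. Among feedback functions which reveal errors this size is best possible in general, because such a function with two values is equivalent to pass/fail feedback. As in \cite{DL}, the sender in Section~3 does not need the feedback immediately, but only at the end of each round.

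We have not evaluated $C^\pf$ for all wraparound channels. The pairs not covered for all $\tau$ by Theorem~\ref{Twrap}(b) satisfy $2r+3\le q<r^2-r$. For these we have the formula of Theorem~\ref{T0} at $\tau=1$, the criterion of Theorem~\ref{Tcrit}, and the bounds of Theorem~\ref{Tpf}. Theorem~\ref{Twrap}(c) shows that a loss can occur for $q$ of order $r^{3/2}$, and we do not know whether it can occur for $q$ of order $r^2$. The first pair for which we cannot decide whether there is a loss is $(q,r)=(11,4)$. We have also not treated the capacity error function of the complete channel graph, $r=q-1$, with coarse feedback.

\end{document}
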